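# AN ELEMENTARY PROOF OF THE MOMENT CRITERION FOR $L^p$ CONVERGENCE IN MODE ESTIMATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of Grund and Hall's theorem that the mode of a kernel density estimator, with ties broken at random, converges in $L^p$ if and only if the sampled distribution has a finite $p$th moment. The density is bounded, with a well-separated highest peak at which it is continuous. The kernel is continuous and compactly supported, and the bandwidth satisfies $h\to0$ and $nh/\log n\to\infty$. Sufficiency follows from one pointwise Chernoff bound and one integration, without any uniform approximation of the density estimator. For nonnegative kernels, or uniformly continuous densities, nothing further is assumed. In the remaining case we assume that the peak stays separated after smoothing, a property which the original proof asserts and uses. Some such proviso is unavoidable: for every admissible kernel that takes a negative value, we construct a counterexample to the theorem as it was printed.

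*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Chernoff bound, convergence in $L^p$, high-order kernel, kernel density estimator, mode, moment condition.

**1. Introduction.** Estimation of a mode by maximising a kernel density estimator goes back to Parzen (1962). Romano (1988) established strong consistency for bandwidths with $h\to0$ and $nh/\log n\to\infty$, and Mokkadem, Pelletier and Worms (2006) obtained a large deviation upper bound. See Chacón (2020) for a survey. Convergence of moments is a separate matter, because a sample of very small probability can place the estimator arbitrarily far out. It was treated by Grund and Hall (1995), cited below as GH. Their main result, GH Theorem 2.2, states that the estimator converges in $L^p$ exactly when the data have a finite $p$th moment. It adds that errors exceeding a fixed size then contribute $O(n^{-\lambda})$ to the $p$th moment, for every $\lambda>0$.

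The proof in GH has two stages. The first bounds the uniform deviation of the density estimator, using the embedding of Komlós, Major and Tusnády (1975) and a modulus of continuity for the Brownian bridge. The second divides the moment into three ranges, determined by a power of $n$ and by the second largest absolute observation. The last range calls for another uniform estimate, for samples from truncated distributions. Today the first stage would usually be handled by Talagrand's inequality and entropy bounds, as in Giné and Guillou (2002). That exchanges one deep theorem for another and leaves the passage to moments still to be made. We know of no later proof of the moment theorem.

The argument given here needs neither stage. We bound the probability that the estimator falls near a *fixed* point $x$ away from the mode. The bound is an exponentially small multiple of the probability that a single observation falls near $x$. Integrating it against $|x|^p$ gives the theorem, and shows directly why the $p$th moment of the data is the relevant quantity. The tools are independence, Fubini's theorem and the inequality $e^y\le1+y+y^2$ for $|y|\le1$.

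Several ingredients are classical. Majorising a criterion function over a small neighbourhood, and comparing it with its value at a better point, is the device of Wald (1949). The exponential moment method is that of Bernstein and of Chernoff (1952). Arias-Castro, Qiao and Zheng (2021) use a related elementary approach, based on Bernstein's inequality and a union bound over bins, for the mode of a histogram when the density has compact support. The argument for necessity is that of GH, which was already elementary. What we add is to keep inside the Chernoff bound the requirement that an observation lie near $x$, and then to integrate over $x$ instead of taking a supremum.

Section 2 contains the proof. It does not use the bounded variation of the kernel assumed in GH, and it relaxes their bandwidth condition. Section 3 concerns kernels that take negative values. There we show that GH Theorems 2.1 and 2.2 are false as printed, and that the defect lies wholly in the claim about convergence in probability. The expansions and bootstrap results of GH are not considered.

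Our notation is as follows. The variables $X,X_1,\ldots,X_n$ are independent with density $f$. Throughout, the kernel $K$ is continuous, vanishes outside $(-1,1)$ and satisfies $\int K=1$, and the bandwidth $h=h(n)\in(0,1]$ is nonrandom. Put

$$\hat f(x)=(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\},\qquad f_h(x)=E\hat f(x)=\int K(u)f(x-hu)\,du .$$

The function $\hat f$ is continuous, has compact support and integrates to 1, so it attains a positive maximum. Let $\hat m$ be any random variable at which that maximum is attained. Since $\hat f(\hat m)>0$,

$$|\hat m-X_i|<h\quad\text{for at least one } i. \tag{1.1}$$

**2. Convergence of the mode estimator and of its moments.** We assume that $f$ is bounded, is continuous at a point $m$, and satisfies

$$\sup_{x:\,|x-m|>\eta}f(x)<f(m)\quad\text{for all }\eta>0, \tag{2.1}$$

and that

$$h\to0,\qquad nh/\log n\to\infty. \tag{2.2}$$

Call these the *basic conditions*. They are implied by the hypotheses of GH, where $K$ is also of bounded variation and $nh$ is at least a constant multiple of $(\log n)^{2+\gamma}$ for some $\gamma>0$.

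THEOREM 2.1. *Assume the basic conditions and at least one of the following:*

(a) $K\ge0$;

(b) *$f$ is uniformly continuous;*

(c) *for each $\eta>0$,*

$$\liminf_{n\to\infty}\Big\{\sup_x f_h(x)-\sup_{x:\,|x-m|>\eta}f_h(x)\Big\}>0 .$$

*Then for each $\eta>0$ there is a $c>0$ such that $P(|\hat m-m|>\eta)=O(e^{-cnh})$. In particular,*

$$P(|\hat m-m|>\eta)=O(n^{-\lambda})\quad\text{for all }\eta,\lambda>0. \tag{2.3}$$

Condition (c) is a restatement of GH (2.12), which is asserted there without proof. We shall see that it follows from either (a) or (b), but not from the hypotheses of GH alone.

For the necessity of a moment condition we must say how ties are resolved. If the observations are pairwise more than $2h$ apart, then $\hat f$ consists of $n$ disjoint translates of one hump, each containing a maximiser. By *breaking ties at random* we mean that, given such a sample, each hump is selected with probability $1/n$. Uniform selection among the maximisers has this property.

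Suppose ties are broken in this way, that $p\ge1$ and that $E|X|^p=\infty$. Fix $n$. The support of $X$ is unbounded, so it contains points $x_1,\ldots,x_{n-1}$ that are pairwise more than 4 apart. The event $A$ that $|X_i-x_i|<1$ for all $i\le n-1$ has positive probability and is independent of $X_n$. Choose $T\ge2$ with $T\ge|x_i|+3$ for all $i$. When $A$ occurs and $|X_n|>T$, the observations are pairwise more than 2 apart. With conditional probability $1/n$ the hump at $X_n$ is then selected, and in that case $|\hat m|\ge|X_n|-1\ge\frac12|X_n|$. Hence, for every $n$,

$$E|\hat m|^p\ge n^{-1}2^{-p}P(A)\,E\{|X|^pI(|X|>T)\}=\infty. \tag{2.4}$$

None of (a)–(c) was needed for this. The main theorem supplies the converse.

THEOREM 2.2. *Under the conditions of Theorem 2.1, let ties be broken at random and let $p\ge1$. Then $E|\hat m-m|^p\to0$ if and only if $E|X|^p<\infty$. When that moment is finite,*

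$$E\{|\hat m-m|^pI(|\hat m-m|>\eta)\}=O(n^{-\lambda})\quad\text{for all }\eta,\lambda>0. \tag{2.5}$$

*Indeed, the left-hand side is $O(e^{-cnh})$ for some $c=c(\eta)>0$, however ties are broken.*

Both theorems follow from one finite-sample inequality, in which $p=0$ is allowed.

LEMMA 2.1. *Let $f\le M$ and $\delta>0$. There are constants $C,c>0$, depending only on $K$, $M$ and $\delta$, with the following property. If $0<h\le1$, $\eta>0$ and the real numbers $a,z$ satisfy*

$$\sup_{x:\,|x-a|>\eta}f_h(x)\le f_h(z)-\delta, \tag{2.6}$$

*then for all $n\ge1$ and $p\ge0$,*

$$E\{|\hat m-a|^pI(|\hat m-a|>\eta)\}\le Cne^{-cnh}\,E\{(|X-a|+2)^p\}. \tag{2.7}$$

PROOF. By translation we may take $a=0$. Put $\varepsilon=\delta/(8M)$. Since $K$ is uniformly continuous, there is a $\rho\in(0,1)$ such that

$$K(v)\le K(u)+\varepsilon I(|u|\le2)\quad\text{whenever }|u-v|\le\rho; \tag{2.8}$$

for $|u|>2$ both sides vanish. Fix $x$ with $|x|>\eta$, and define

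$$J_i=I(|x-X_i|\le2h),\qquad Y_i=K\{(x-X_i)/h\}+\varepsilon J_i-K\{(z-X_i)/h\}.$$

If $|\hat m-x|\le\rho h$, then $\sum J_i\ge1$ by (1.1), and $\sum Y_i\ge nh\{\hat f(\hat m)-\hat f(z)\}\ge0$ by (2.8). Therefore, for any $t>0$,

$$I(|\hat m-x|\le\rho h)\le\Big(\sum_{i=1}^nJ_i\Big)\exp\Big(t\sum_{j=1}^nY_j\Big). \tag{2.9}$$

Now $|Y_1|\le B\equiv2\sup|K|+\varepsilon$, and $Y_1$ vanishes unless $X_1$ lies in one of two intervals of total length $6h$. From this and (2.6),

$$EY_1^2\le6MB^2h,\qquad EY_1\le-\delta h+4\varepsilon Mh=-\tfrac12\delta h .$$

Take $t=\min\{1/B,\ \delta/(24MB^2)\}$ and $c=t\delta/4$. Then $|tY_1|\le1$, and so

$$Ee^{tY_1}\le1+tEY_1+t^2EY_1^2\le1-ch\le e^{-ch}.$$

The pairs $(J_i,Y_i)$ are independent and identically distributed. Taking expectations in (2.9) thus gives

$$P(|\hat m-x|\le\rho h)\le nE(J_1e^{tY_1})(Ee^{tY_1})^{n-1}\le e^{1+c}\,ne^{-cnh}\,P(|X-x|\le2h). \tag{2.10}$$

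It remains to integrate over $x$. If $|\hat m|>\eta$, consider the interval of length $\rho h$ that starts at $\hat m$ and extends away from the origin. Each of its points satisfies $|x|\ge|\hat m|$ and $|\hat m-x|\le\rho h$. Hence

$$\rho h\,|\hat m|^pI(|\hat m|>\eta)\le\int_{|x|>\eta}|x|^p\,I(|\hat m-x|\le\rho h)\,dx .$$

Take expectations, apply Fubini's theorem and (2.10), and note that

$$\int|x|^pP(|X-x|\le2h)\,dx=E\int_{X-2h}^{X+2h}|x|^p\,dx\le4h\,E\{(|X|+2)^p\}.$$

This yields (2.7) with $C=4e^{1+c}/\rho$. □

We end the section by deducing the two theorems.

PROOF OF THEOREM 2.1. We first check that (a) and (b) each imply (c). For every $x$,

$$|f_h(x)-f(x)|\le\Big(\int|K|\Big)\sup_{y:\,|y-x|\le h}|f(y)-f(x)|. \tag{2.11}$$

Thus $f_h(m)\to f(m)$. Under (b), $f_h\to f$ uniformly, and (c) follows from (2.1). Under (a), $f_h(x)$ is an average of values of $f$ within $h$ of $x$. So for $h\le\eta/2$ and $|x-m|>\eta$,

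$$f_h(x)\le\sup_{y:\,|y-m|>\eta/2}f(y)<f(m),$$

and again (c) follows.

Given $\eta>0$, condition (c) provides a $\delta>0$ such that (2.6) holds for all large $n$, with $a=m$ and some $z=z(n)$. Apply Lemma 2.1 with $p=0$. By (2.2), $ne^{-cnh}\le e^{-cnh/2}$ for large $n$, and the last quantity is $O(n^{-\lambda})$ for every $\lambda$. □

PROOF OF THEOREM 2.2. Necessity follows from (2.4). If $E|X|^p<\infty$, apply Lemma 2.1 exactly as above, but with the given $p$. This proves the exponential bound and (2.5). Consequently $\limsup E|\hat m-m|^p\le\eta^p$ for every $\eta>0$, and so $E|\hat m-m|^p\to0$. □

**3. Kernels that take negative values.** When $K$ changes sign, $f_h$ is no longer an average of values of $f$. It may rise above $f(m)$ where $f$ varies abruptly, and the basic conditions do not exclude such variation away from $m$. Our first result shows that this can defeat any such kernel.

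THEOREM 3.1. *Suppose that $K$ takes a negative value and that $h$ satisfies (2.2). Then there is a bounded, compactly supported density $f$, continuous at $m=0$ and satisfying (2.1), for which*

$$\limsup_{n\to\infty}P(|\hat m-m|>1)=1,$$

*however ties are broken.*

For example, take $K(u)=\frac{15}{32}(3-10u^2+7u^4)I(|u|<1)$ and $h=n^{-1/11}$. All the hypotheses of GH Theorems 2.1 and 2.2 then hold and all moments of $X$ are finite, yet $\hat m$ does not converge to $m$ in probability. Among the kernels admitted in GH, the printed statements are therefore valid for all admitted densities precisely when $K\ge0$.

The second result shows that the step from probabilities to moments needs no repair.

THEOREM 3.2. *Assume only the basic conditions, let ties be broken at random and let $p\ge1$. If $E|X|^p=\infty$, then $E|\hat m-m|^p=\infty$ for every $n$. If $E|X|^p<\infty$, then (2.5) holds if and only if (2.3) does, and in that case $E|\hat m-m|^p\to0$.*

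Thus the conclusions of GH Theorem 2.2 hold, under the hypotheses printed there, whenever the conclusion of GH Theorem 2.1 holds. Both results of this section are further applications of Lemma 2.1.

PROOF OF THEOREM 3.1. We have $\kappa\equiv\int\max(K,0)>1$. Fix $b\in(1/\kappa,1)$. Choose $n_1<n_2<\cdots$ such that $h_k\equiv h(n_k)\le2^{-k-2}$. Then $\sum_k2h_k\le\frac12$, so we may place disjoint intervals $(z_k-h_k,z_k+h_k)$, $k\ge1$, inside $[3,\frac72]$. The $k$th of them contains

$$S_k=\big\{y:K\{(z_k-y)/h_k\}>0\big\}.$$

The union of the $S_k$ has measure at most $\frac12<1/(2b)$. Choose $T>4$ so that $S=[4,T]\cup\bigcup_kS_k$ has measure $1/(2b)$, and put

$$f(y)=g(y)+bI(y\in S),\qquad g(y)=\max(1-2|y|,0).$$

Since $\int g=\frac12$ and $b<1$, this is a density with the properties listed in the theorem.

Let $n=n_k$, so that $h=h_k$. On the $k$th interval $f$ equals $b$ on $S_k$ and vanishes elsewhere, whence $f_h(z_k)=b\kappa>1$. If $x\notin[2,T+1]$, then $f=g$ within distance $h$ of $x$, and (2.11) gives $f_h(x)\le1+2h\int|K|$. So for large $k$, (2.6) holds with

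$$[a-\eta,a+\eta]=[2,T+1],\qquad z=z_k,\qquad\delta=\tfrac12(b\kappa-1).$$

Lemma 2.1, with $p=0$, and (2.2) now show that $P(2\le\hat m\le T+1)\to1$ along the sequence $n_k$. □

PROOF OF THEOREM 3.2. The first assertion follows from (2.4). Suppose that $E|X|^p<\infty$, and take $m=0$. Markov's inequality shows that (2.5) implies (2.3).

For the converse we split the moment at a power of $n$, as GH do. For $n\ge2$,

$$\sup_{x:\,|x|>n}f_h(x)\le h^{-1}(\sup|K|)\,P(|X|>n-1)\le\frac{(\sup|K|)\,E|X|}{(n-1)h}\to0,$$

whereas $f_h(0)\to f(0)>0$. For large $n$, Lemma 2.1 therefore applies with $a=z=0$, $\delta=\frac12f(0)$ and $n$ in place of $\eta$. It follows that, for each fixed $\eta>0$,

$$E\{|\hat m|^pI(|\hat m|>\eta)\}\le n^pP(|\hat m|>\eta)+Cne^{-cnh}E\{(|X|+2)^p\}.$$

By (2.2) and (2.3), both terms are $O(n^{-\lambda})$ for every $\lambda$. This is (2.5), and convergence in $L^p$ follows as in Theorem 2.2. □
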